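\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\def\RR{\mathbb R}
\def\TT{\mathbb T}
\def\x{\mathbf x}
\def\y{\mathbf y}
\def\z{\mathbf z}
\def\e{\mathbf e}
\def\n{\mathbf n}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Super-resolution of arbitrarily many Gaussian sources\\ with unknown individual shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a planar image made of Gaussian spots, each with its own unknown intensity, center and elliptical shape. The axes of the ellipses lie in a fixed range, and any two spots differ in center or shape by at least $\eta$, which may be arbitrarily small compared with their widths. We prove that the image determines the number of spots and all their parameters, with a Lipschitz constant that depends neither on the number of spots nor on the size of the field of view. Noisy values at scattered points suffice. For round spots of unknown individual sizes, the same holds in every dimension $q\ge2$. It follows that a planar mixture of $L$ such Gaussians with comparable weights can be learned from $O(L\log L)$ random samples, at any fixed separation and accuracy. The main tool is a quantitative form of Sturm's theorem on sign changes, which separates wide Gaussians from narrow ones.
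\end{abstract}

\section{Introduction}\label{intsect}

The spots in a microscope or telescope image are seldom copies of one another. A fluorescent molecule looks larger when it is out of focus, astigmatism stretches it into an ellipse, and each galaxy has a size and an orientation of its own. In a crowded field these spots overlap, and their shapes have to be found together with their positions. The Gaussian model of such an image is
\begin{equation}\label{model}
G(\x)=\sum_{\ell=1}^L a_\ell\exp\bigl(-(\x-\y_\ell)^TA_\ell(\x-\y_\ell)\bigr),\qquad \x\in\RR^q,
\end{equation}
where $L$, the real intensities $a_\ell$, the centers $\y_\ell$ and the positive definite matrices $A_\ell$ are all unknown.

Chui and Mhaskar \cite{CM} treat the case in which every $A_\ell$ is the same known multiple of the identity. Then $G$ is a convolution, and also a fixed Gaussian times a real exponential sum. They recover the sources from scattered samples at any positive separation. They also observe that physical sources have sizes which are often unknown and need not agree, and their applications to cells and galaxies are largely concerned with shape. Once the $A_\ell$ vary, however, both the convolution and the exponential sum are lost.

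The basic question is then whether a crowded field can be resolved stably at all. A wide spot is very nearly a sum of narrow ones. A mistake made at one source might therefore be compensated by its neighbors, the remainder by their neighbors, and so on across the image. If this could happen, the tolerable noise would tend to zero as the field grows, even with the local density of sources fixed. We prove that it cannot happen in the plane.

Most of the theory of super-resolution assumes one known point spread function; see \cite{Don,CF,MBF,KR}. For identical Gaussians in low dimension, Qiao et al.\ \cite{Qiao} nearly determine the separation needed for efficient learning. They name the extension to general Gaussians as a direction for future work. Regev and Vijayaraghavan \cite{RV} allow round Gaussians of unequal sizes, but need a separation larger than a multiple of the widths. Overlapping Gaussians with individual covariances are treated in \cite{KMV,MV,BS}, and sharp rates have been obtained recently in \cite{ZZ,Sep,Was}. In these works the number of components is fixed, or the bounds deteriorate at least exponentially with it. We know of no earlier bound for \eqref{model} in dimension $q\ge2$ that is uniform in $L$ at small separation.

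Our proof restricts the image to a line. As in \cite{KMV,MV}, we regard univariate Gaussians as heat sources released at different times, each creating at most two sign changes. We turn this count into an estimate that loses a factor essentially exponential in the number $N$ of terms (Lemma~\ref{splitlemma}). This alone is not enough: at precision $e^{-R^2}$, the number of sources that influence a point of the plane is a large multiple of $R^2$, so the loss exceeds the precision. We therefore choose the line, and a frequency, by maximizing a weight of Carleman type. For this choice only $o(R^2/\log R)$ sources matter. A first application of the estimate reduces their number to $R^{1.1}$, up to a constant, and a second one isolates a single source. Gaussian windows are used for localization, as they are in \cite{Qiao}.

\begin{rem}
Any proof must use that the centers are real. By Poisson summation,
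\[
\sum_{n\in\mathbb Z}e^{-x^2}e^{-\pi(x-n)^2}=\sum_{k\in\mathbb Z}e^{-(\pi+\pi^2)k^2}e^{-(x-i\pi k)^2}.
\]
This is an exact relation among Gaussians with only two widths and with separated complex centers. Its truncations exhibit the chain of compensations described above.
\end{rem}

Section~\ref{mainsect} contains the statements. Section~\ref{backsect} lists the classical facts that we use, Section~\ref{pfsect} gives the proofs, and Section~\ref{applsect} describes some consequences.

\section{Main results}\label{mainsect}

Fix $\kappa>1$. Let $\Theta$ be the convex set of pairs $\theta=(\y,A)$, where $\y\in\RR^q$ and $A$ is real symmetric with $\kappa^{-1}I\le A\le\kappa I$. Put
\[
|\theta-\theta'|^2=|\y-\y'|^2+\operatorname{tr}\bigl((A-A')^2\bigr),\qquad g_\theta(\x)=\exp\bigl(-(\x-\y)^TA(\x-\y)\bigr).
\]
The image of a finitely supported real measure $\tau$ on $\Theta$ is $G_\tau=\int g_\theta\,d\tau(\theta)$. The points of its support are called sources. A source is \emph{round} if $A$ is a multiple of $I$.

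\begin{definition}
For $0<\eta\le1$ and $\mu>0$, the class $\mathcal S(\eta,\mu)$ consists of all $\tau=\sum_{\ell=1}^La_\ell\delta_{\theta_\ell}$, with $L$ arbitrary, such that $|a_\ell|\ge\mu$ and $|\theta_k-\theta_\ell|\ge\eta$ for $k\ne\ell$.
\end{definition}

Thus two sources may have the same center if their shapes differ. The intensities may have either sign and any dynamic range.

\medskip\noindent\textbf{Constant convention.} We write $c,c_1,\dots$ for positive constants that depend only on $q$ and $\kappa$. They may change from one appearance to the next.

\subsection{Stability}

\begin{theorem}\label{maintheo}
There is a constant $c$ with the following property. Let $\tau,\tau'\in\mathcal S(\eta,\mu)$ have $L$ and $L'$ sources, and consider either of two cases:
\begin{enumerate}
\item[\rm(a)] $q=2$, the shapes are arbitrary, and $K=\exp\exp(c\eta^{-25})$;
\item[\rm(b)] $q\ge2$, all sources are round, and $K=\exp(c\eta^{-4q/(q-1)})$.
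\end{enumerate}
If $\|G_\tau-G_{\tau'}\|_\infty\le\eps<\mu/K$, then $L=L'$ and, after renumbering,
\begin{equation}\label{mainest}
|a_\ell-a'_\ell|+\mu|\theta_\ell-\theta'_\ell|\le K\eps,\qquad \ell=1,\dots,L.
\end{equation}
\end{theorem}

The constant $K$ does not depend on $L$ or on the region occupied by the sources. It must, however, grow rapidly as $\eta\to0$.

\begin{theorem}\label{lowertheo}
For small $\eta$, any $K$ for which the conclusion of Theorem~\ref{maintheo} holds satisfies $K\ge\exp(c\eta^{-5})$ in case {\rm(a)}, and $K\ge\exp(c\eta^{-2-2/q})$ in case {\rm(b)}. This is so even if all intensities are required to be positive.
\end{theorem}

\begin{rem}
For one known shape, the dependence on the separation in \cite{Qiao} is $\exp(\eta^{-2+o(1)})$, so unknown shapes do have a price. We have not determined the true order of $K$. Our argument also does not cover arbitrary ellipsoids in dimension $q\ge3$.
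\end{rem}

\subsection{Discretization}

Only finitely many values of the image are needed, and their locations need not be prescribed.

\begin{theorem}\label{disctheo}
Let $\tau,\tau'$ and $K$ be as in case {\rm(a)} or {\rm(b)}, and let $\Omega\subset\RR^q$ contain all their centers. There are constants $c,c_1$ such that the following holds. If $\mathcal C$ is a finite set, and every point within distance $c\sqrt{\log K}$ of $\Omega$ is within distance $c_1/\sqrt{\log K}$ of $\mathcal C$, then
\[
\|G_\tau-G_{\tau'}\|_\infty\le2\max_{\x\in\mathcal C}|G_\tau(\x)-G_{\tau'}(\x)|.
\]
\end{theorem}

In particular, suppose that $G_\tau$ is measured on $\mathcal C$ with arbitrary errors of size at most $\eps<\mu/(4K)$. Then every admissible $\tau'$ that fits the data to within $\eps$ has the correct number of sources, and satisfies \eqref{mainest} with $4K$ in place of $K$. This certifies a fit however it was found. We make no claim about the cost of finding one.

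\section{Background}\label{backsect}

Let $\TT=\RR/2\pi\mathbb Z$, with Lebesgue measure normalized to total mass $1$, and let $\vartheta_s(x)=\sum_ke^{ikx-k^2s}$ be its heat kernel. For a real function $f$ on $\TT$, let $Z(f)$ be its number of cyclic sign changes, zeros being ignored. The theorem of Sturm and P\'olya \cite{Pol} states that, for bounded $f$,
\begin{equation}\label{sturm}
Z(f*\vartheta_s)\le Z(f),\qquad s>0.
\end{equation}
Replacing $f$ by a constant on a short arc creates at most two sign changes, and $Z$ is lower semicontinuous under pointwise convergence. Hence, for real $a$ and $u$,
\begin{equation}\label{birth}
Z\bigl(f*\vartheta_s+a\vartheta_s(\cdot-u)\bigr)\le Z(f)+2.
\end{equation}
The Sturm--Hurwitz theorem states that a continuous real $f\not\equiv0$ with $\hat f(k)=0$ for $|k|\le n$ has $Z(f)\ge2n+2$.

Nazarov's form of Tur\'an's lemma \cite{Naz} states that, for a trigonometric polynomial $p$ with at most $\nu$ terms and a set $\mathcal E\subset\TT$ of positive measure,
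\[
\sum_k|\hat p(k)|\le(c/|\mathcal E|)^{\nu-1}\sup_{\mathcal E}|p|.
\]
Applying this to the part of $\mathcal E$ on which $|p|$ is at most twice its mean over $\mathcal E$ gives
\begin{equation}\label{nazarov}
\sum_k|\hat p(k)|\le(c/|\mathcal E|)^{\nu}\int_{\mathcal E}|p|.
\end{equation}

For $\beta>0$ and real $u,t$ with $D=1+4\beta t>0$, completing the square gives
\begin{equation}\label{window}
\frac1{\sqrt{4\pi\beta}}\int_\RR e^{-z^2/(4\beta)}e^{-iu(\xi+z)-t(\xi+z)^2}dz
=D^{-1/2}\exp\Bigl(-\frac{\beta u^2+iu\xi+t\xi^2}{D}\Bigr).
\end{equation}

Finally, we use stationary phase on the unit sphere \cite[Theorem~1.2.1]{Sog}. For $q\ge2$, smooth $\psi$ and $|\x|\ge1$,
\begin{equation}\label{sphere}
\int_{S^{q-1}}\psi(\n)e^{-i\n\cdot\x}d\n=\sum_\pm e^{\pm i|\x|}b_\pm(\x),\qquad |\nabla^kb_\pm(\x)|\le C_k|\x|^{-(q-1)/2-k}.
\end{equation}
The $b_\pm$ are linear in $\psi$, and each $C_k$ is controlled by finitely many derivatives of $\psi$.

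\section{Proofs}\label{pfsect}

Let $\sigma=\tau-\tau'$. The dimension of the parameter set is $d=5$ in case (a) and $d=q+1$ in case (b). At most $m=c\eta^{-d}$ sources have their centers in any unit cube.

Given a \emph{level} $0<\zeta\le\eta/4$, join a source of $\tau$ to a source of $\tau'$ if their distance is less than $\zeta$. No source is joined twice. This divides $\sigma$ into \emph{packets}
\[
\sigma_j=a\delta_{\theta_j}+a'\delta_{\theta_j'},\qquad |a|\ge|a'|,
\]
where $a'=0$ and $\theta_j'=\theta_j$ for a source that is not joined. Sources in different packets are at least $\zeta$ apart. Let $I_j$ be the segment from $\theta_j$ to $\theta'_j$, and call
\[
s_j=|a+a'|+|a'|\,|\theta_j-\theta'_j|
\]
the \emph{size} of the packet. For smooth $\phi$,
\begin{equation}\label{packet}
\Bigl|\int\phi\,d\sigma_j\Bigr|\le s_j\max_{I_j}\,(|\phi|+|\nabla\phi|).
\end{equation}

\begin{prop}\label{sizeprop}
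In each case of Theorem~\ref{maintheo}, there is a level for which $\max_js_j\le K\|G_\sigma\|_\infty$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{maintheo}]
A source that is not joined forms a packet of size at least $\mu>K\eps$. By the proposition there is no such source. The packets therefore match the sources of $\tau$ with those of $\tau'$, and the bound on their sizes gives \eqref{mainest}.
\end{proof}

In proving the proposition we may assume that some $s_j$ is nonzero.

\subsection{Separating wide Gaussians from narrow ones}

In this subsection $a_\ell,u_\ell,t_\ell$, $1\le\ell\le N$, are real numbers with $t_\ell\ne0$, and
\[
F_\pm(\xi)=\sum_{\pm t_\ell>0}a_\ell e^{-iu_\ell\xi-t_\ell\xi^2},\qquad F=F_++F_-.
\]
No separation is assumed.

\begin{lemma}\label{weaklemma}
Let $n\ge1$ be an integer, and suppose that $|F(k)|\le\eps$ for $k=n,\dots,n+N$. Define the real function
\[
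U(x)=\sum_{|k|\ge n}F_+(k)e^{ikx}-\sum_{|k|<n}F_-(k)e^{ikx}.
\]
If $|U|>M$ on a set $\mathcal E\subset\TT$ of positive measure, then $M\le2n(c/|\mathcal E|)^{2N+2}\eps$.
\end{lemma}

\begin{proof}
Suppose not, with $c$ as in \eqref{nazarov}. The idea is to cancel the small coefficients of $F$ by a correction placed where it cannot change any sign.

On the real trigonometric polynomials with spectrum in $n\le|k|\le n+N$, consider the functional $p\mapsto-\sum_kF(k)\overline{\hat p(k)}$. By \eqref{nazarov}, its norm with respect to $L^1(\mathcal E)$ is less than $M/(2n)$. The Hahn--Banach theorem gives a real function $\psi$, vanishing outside $\mathcal E$, with
\[
\sup|\psi|<M/(2n),\qquad \hat\psi(k)=-F(k)\quad(n\le|k|\le n+N).
\]
Since exponentials are linearly independent on $\mathcal E$, a small change of $\psi$ also ensures that $\hat\psi(k)\ne-F(k)$ for $k=n+N+1$. Put
\[
H(x,s)=\sum_{\ell:\,t_\ell+s>0}a_\ell\vartheta_{t_\ell+s}(x-u_\ell)+\mathbf 1_{s>0}\,(\psi*\vartheta_s)(x)-\sum_{|k|<n}\bigl(F(k)+\hat\psi(k)\bigr)e^{ikx-k^2s}.
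\]
This function evolves by the heat equation, except that a point mass is added at each time $-t_\ell$, and $\psi$ is added at time $0$.

For very negative $s$ it is a trigonometric polynomial of degree less than $n$, so $Z(H(\cdot,s))\le2n-2$. Just before time $0$ it equals $U-\sum_{|k|<n}\hat\psi(k)e^{ikx}$. On $\mathcal E$ this has the sign of $U$, both before and after $\psi$ is added. Thus $\psi$ creates no sign change. By \eqref{sturm} and \eqref{birth}, $Z(H(\cdot,s))\le2n-2+2N$ for large $s$.

On the other hand, for large $s$ the function $H(\cdot,s)$ is nonzero, and its Fourier coefficients vanish for $|k|\le n+N$. This contradicts the Sturm--Hurwitz theorem.
\end{proof}

\begin{lemma}\label{splitlemma}
Let $\xi_0\ge1$ and $W\ge2$. Suppose that
\begin{align*}
|F(\xi)|&\le\eps &&(\xi_0\le\xi\le\xi_0+1),\\
|F_+(\xi)|&\le\eps(\xi-\xi_0)^{-2}&&(\xi\ge\xi_0+W),\\
|F_-(\xi)|&\le\eps(\xi-\xi_0)^{-2}&&(0\le\xi\le\xi_0-W).
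\end{align*}
Then $|F_+(\xi)|\le\xi_0(NW)^{cN}\eps$ for all $\xi\ge\xi_0+1$.
\end{lemma}

\begin{proof}
Fix $\xi\ge\xi_0+1$. Choose $h\in[1/(2N+2),1/(N+1)]$ such that $\xi/h$ is an integer, and put $n=\lceil\xi_0/h\rceil$. The points $nh,\dots,(n+N)h$ lie in $[\xi_0,\xi_0+1]$, so Lemma~\ref{weaklemma} applies to $F(h\,\cdot)$. The number $F_+(\xi)$ is a Fourier coefficient of the corresponding $U$, and it suffices to bound $\|U\|_\infty$.

The terms of $U$ with $\bigl||k|h-\xi_0\bigr|\ge W$ contribute at most $cN\eps$. The others form a polynomial $U_1$ with $\nu\le cNW$ terms, which we may assume nonzero. Since $\|U_1\|_\infty^2\le\nu\|U_1\|_2^2$, we have $|U_1|>\|U_1\|_\infty/\sqrt{2\nu}$ on a set of measure at least $1/(2\nu)$. Lemma~\ref{weaklemma} gives
\[
\|U_1\|_\infty/\sqrt{2\nu}-cN\eps\le2n(c\nu)^{2N+2}\eps .
\]
As $n\le cN\xi_0$, the claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{sizeprop} for ellipses in the plane}

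Let $\lambda=C\eta^{-25}$, where $C$ is sufficiently large in terms of $\kappa$. Then $m\le\lambda^{1/5}$. Put
\[
R=\lambda^2,\qquad\omega=e^{-2(\kappa+1)\lambda},
\]
and form packets at level $\omega$. Asymptotic notation refers to $\lambda\to\infty$ and is uniform in $\eta,\tau,\tau'$. We call a quantity \emph{negligible} if its modulus is at most $e^{-cR^2}$. It remains negligible after multiplication by $e^{o(R^2)}$, and in particular by a fixed power of $1/\omega$.

\medskip\noindent\emph{Step 1: choice of a packet and a frequency.}
With $\|A\|$ denoting the largest eigenvalue, put
\[
T(\theta)=\frac1{4\|A\|},\qquad\Gamma(T)=-\frac1{2\lambda}e^{2\lambda(\kappa+1-T)}.
\]
On $[0,\kappa]$ we have $-1/\omega\le\Gamma\le0$ and $e^{2\lambda}\le\Gamma'\le1/\omega$. Let $j=0$ maximize $s_je^{-\Gamma(T(\theta_j))}$, and multiply $\sigma$ by a constant so that $s_0=1$. With $T_0=T(\theta_0)$,
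\begin{equation}\label{extremal}
s_j\le\exp\bigl(\Gamma(T(\theta_j))-\Gamma(T_0)\bigr)\le e^{1/\omega}.
\end{equation}
The proposition will follow, with $K=\exp(\omega^{-1}+\omega^{-2})$, once we derive a contradiction from
\begin{equation}\label{contra}
\|G_\sigma\|_\infty\le\exp(-\omega^{-2}).
\end{equation}
After a rigid motion, $\theta_0=(\mathbf 0,A_0)$, where $A_0$ is diagonal and its first entry is $\|A_0\|$. Define the frequency $r>0$ by $r^2=\Gamma'(T_0)$, so that $e^\lambda\le r\le\omega^{-1/2}$.

\medskip\noindent\emph{Step 2: choice of a line.}
For $|\alpha|\le\omega$, let $\e=(1,\alpha)$ and
\[
P(\theta)=\e^TA\e+\omega,\qquad Q(\theta)=\e^TA\y.
\]
Both $P(\theta)-P(\theta_0)$ and $Q(\theta)$ are polynomials in $\alpha$ of degree at most $2$. One of them has a coefficient of modulus at least $c|\theta-\theta_0|$. Hence the inequality
\begin{equation}\label{generic}
|P(\theta)-P(\theta_0)|+|Q(\theta)|\ge\omega^3|\theta-\theta_0|
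\end{equation}
fails only for $\alpha$ in a set of length $c\omega^{3/2}$. There are at most $cmR^4$ sources with $|\y|\le R^2$, so we can fix $\alpha$ such that \eqref{generic} holds for all of them.

Define the following functions of $\theta$:
\[
u=\frac QP,\qquad t=\frac1{4P}-T_0,\qquad v=rt,\qquad\rho=\y^TA\y-\frac{Q^2}P.
\]
At $\theta_0$ we have $u=\rho=0$ and $t=O(\omega)$. In general, $e^{-\omega x^2}g_\theta(x\e)=e^{-\rho}e^{-P(x-u)^2}$. Writing $\y=(y_1,y_2)$ and setting $x=u$ gives
\begin{equation}\label{rho}
\rho=\omega u^2+(u\e-\y)^TA(u\e-\y)\ge c(y_2^2+\omega y_1^2).
\end{equation}

Since $\|A\|^2\ge A_{11}^2+A_{12}^2$, we have $T(\theta)\le1/(4A_{11})-cA_{12}^2$. Also $1/(4A_{11})=T_0+t+O(\omega)$, and
\[
\Gamma(T_0+t)-\Gamma(T_0)=r^2\,\frac{1-e^{-2\lambda t}}{2\lambda}\le r^2t-c\min(\lambda v^2,r|v|).
\]
A change of $O(\omega)$ in the argument changes $\Gamma$ by $O(1)$. Therefore \eqref{extremal} gives
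\begin{equation}\label{key}
s_je^{-r^2t}\le c\exp\bigl(-c_1e^{2\lambda}A_{12}^2-c_1\min(\lambda v^2,r|v|)\bigr)\qquad\text{on }I_j.
\end{equation}

For $\beta\ge0$ put $D=1+4\beta t$. Where $D>0$, define
\[
p_\beta(\theta)=\Bigl(\frac\pi{PD}\Bigr)^{1/2}e^{-\rho-\beta u^2/D},\qquad
E_\beta(\theta,\xi)=p_\beta(\theta)\,e^{-i\xi u/D-\xi^2t/D}.
\]
For a set $J$ of packets, let $F_{J,\beta}(\xi)=\sum_{j\in J}\int E_\beta(\theta,\xi)\,d\sigma_j(\theta)$. If $J$ contains all packets, then
\[
F_{J,0}(\xi)=e^{T_0\xi^2}\int_\RR e^{-\omega x^2-i\xi x}G_\sigma(x\e)\,dx,
\]
and this is negligible for $|\xi|\le2r$ by \eqref{contra}.

\medskip\noindent\emph{Step 3: the packets that matter.}
Put $\Phi=\rho+e^{2\lambda}A_{12}^2+\min(\lambda v^2,r|v|)$. For $|\xi-r|\le2R\lambda^{1/4}$, and with $c_1$ from \eqref{key},
\[
|t(\xi^2-r^2)|\le6R\lambda^{1/4}|v|\le\tfrac12c_1\min(\lambda v^2,r|v|)+cR^2\lambda^{-1/2}.
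\]
Hence $s_j(|E_0|+|\nabla_\theta E_0|)\le(1+|\y|)^2e^{o(R^2)-c\Phi}$ on $I_j$.

Let $J_0$ consist of the $j$ for which $\Phi\le R^2$ somewhere on $I_j$. Then $0\in J_0$. By \eqref{packet}, \eqref{rho} and the bound $m$ on the local number of sources, the total contribution of all other packets is negligible. Thus
\begin{equation}\label{start}
F_{J_0,0}(\xi)\ \text{ is negligible for }\ |\xi-r|\le2R\lambda^{1/4}.
\end{equation}

On the segments $I_j$ with $j\in J_0$ we have
\[
|y_1|\le cR\omega^{-1/2},\qquad|y_2|\le cR,\qquad|A_{12}|\le2Re^{-\lambda},\qquad|v|\le2R\lambda^{-1/2}.
\]
In particular $|J_0|\le\omega^{-c}$. The identity
\[
P(u-y_1)=(A_{12}+\alpha A_{22})(y_2-\alpha y_1)-\omega y_1
\]
shows that $u=y_1+o(1)$ on these segments. Consequently
\begin{equation}\label{count}
\#\{j\in J_0:|u(\theta_j)|\le l\}\le cmRl,\qquad l\ge1.
\end{equation}
For $0\le\beta\le2R^2$ we have $D=1+o(1)$ there. Since $r^2t-\xi^2t/D=\bigl(4\beta v^2-(\xi^2-r^2)t\bigr)/D$, the bound \eqref{key} gives, for all real $\xi$,
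\begin{equation}\label{growth}
s_j(|E_\beta|+|\nabla_\theta E_\beta|)\le\omega^{-c}(1+\xi^2)\exp\Bigl(-\frac{\beta u^2}2+8\beta v^2+4|v||\xi-r|+2|t||\xi-r|^2\Bigr).
\end{equation}

\medskip\noindent\emph{Step 4: two ways of discarding packets.} Let $J\subset J_0$.

\smallskip\noindent\textbf{Windowing.}
\emph{Let $1\le\beta'\le R^2$, $0\le\beta\le\beta'$, $B=R\sqrt{\beta'}$ and $r\le\xi_0\le r+3B$. Suppose that $|v|=o(R/\sqrt{\beta'})$ on the segments of $J$, and that $F_{J,\beta}$ is negligible for $|\xi-\xi_0|\le2B$. Put $J'=\{j\in J:|u(\theta_j)|\le R/\sqrt{\beta'}\}$. Then $F_{J',\beta+\beta'}$ is negligible on $[\xi_0,\xi_0+1]$.}

Indeed, by \eqref{window},
\[
F_{J,\beta+\beta'}(\xi)=(4\pi\beta')^{-1/2}\int_\RR e^{-z^2/(4\beta')}F_{J,\beta}(\xi+z)\,dz.
\]
Let $\xi\in[\xi_0,\xi_0+1]$. The part $|z|\le B$ of the integral is negligible by hypothesis. For $|z|>B$ we have $z^2/\beta'>R^2$, and \eqref{growth} gives $|F_{J,\beta}(\xi+z)|\le\exp(o(z^2/\beta'))$. So this part is negligible too. Finally, by \eqref{growth}, the packets of $J\setminus J'$ contribute at most $\exp(-R^2/2+o(R^2))$ to $F_{J,\beta+\beta'}(\xi)$.

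\smallskip\noindent\textbf{Cutting.}
\emph{Let $J$ contain $N\le R^2$ sources, let $0\le\beta\le2R^2$, and let $r\le\xi_0\le r+3R^2$. Suppose that $F_{J,\beta}$ is negligible on $[\xi_0,\xi_0+1]$, and that the right side of \eqref{growth} is at most $e^{R^2}$ at $\xi=\xi_0$. Let $|t^*|\le1/r$ and $0<\gamma\le1/r$, and assume that $|t/D-t^*|\ge\gamma$ on all segments of $J$. Let $J^+$ consist of the packets with $t/D>t^*$. Then}
\begin{equation}\label{cut}
e^{t^*(\xi^2-\xi_0^2)}|F_{J^+,\beta}(\xi)|\le\Bigl(\frac\lambda{\gamma r}\Bigr)^{cN}e^{-c_1R^2},\qquad\xi\ge\xi_0+1.
\end{equation}

To see this, take $F(\xi)=e^{t^*(\xi^2-\xi_0^2)}F_{J,\beta}(\xi)$ in Lemma~\ref{splitlemma}. Its parameters are real, and it is negligible on $[\xi_0,\xi_0+1]$. The gap $\gamma$ and \eqref{packet} give
\[
|F_\pm(\xi)|\le\omega^{-c}(1+\xi^2)\exp\bigl(R^2-\gamma r|\xi-\xi_0|\bigr)\qquad\text{if }\xi\ge0,\ \pm(\xi-\xi_0)\ge0.
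\]
So the lemma applies with $W=(R^2/(\gamma r))^2$, and yields \eqref{cut}. Note that the two hypotheses at $\xi_0$ always hold for the output of a windowing.

\medskip\noindent\emph{Step 5: reduction to few sources.}
By \eqref{start}, we can window $J_0$ with $\beta=0$, $\beta'=\beta_1:=\lambda^{1/2}$ and $\xi_0=r$. By \eqref{count}, the number of sources in the resulting set $J_1$ satisfies
\[
N_1\le cmR^2\lambda^{-1/4}\le cR^2\lambda^{-1/20}.
\]
On each segment, $t/D$ varies by $O(\omega)$. Since $N_1=o(R^2)$, there are cuts $t^*_\pm$ with $\pm rt^*_\pm\in[1/\lambda,2/\lambda]$ and with gap $\gamma=1/(\lambda R^2r)$. The loss in \eqref{cut} is $\lambda^{cN_1}=e^{o(R^2)}$.

Let $J_2$ be the set of packets between the two cuts. Subtracting the two sums estimated in \eqref{cut}, we find that $F_{J_2,\beta_1}$ is negligible on $[r+1,r+5R^2]$. On $J_2$ we have $|v|\le4/\lambda$. We may therefore window again, with $\beta'=R^2$ and $\xi_0=r+3R^2$.

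From now on let $\beta=\beta_1+R^2$. We have obtained a set $J_3\ni0$ such that $F_{J_3,\beta}$ is negligible on $[\xi_0,\xi_0+1]$. By \eqref{count}, its number of sources satisfies
\begin{equation}\label{few}
N_3\le cmR=o(R^2/\lambda).
\end{equation}

\medskip\noindent\emph{Step 6: isolation of the chosen packet.}
Let $\bar t=O(\omega)$ be the value of $t/D$ at $\theta_0$, and put $\z(\theta)=(u/D,\ t/D-\bar t)$. On $J_3$ we have $|\y|\le cR$ and $|u|\le2$. There the maps $\theta\mapsto\z$ and $\z\mapsto(P,Q)$ have Lipschitz constants at most $\lambda^c$. By \eqref{generic}, every source in $J_3$ satisfies
\begin{equation}\label{apart}
|\z(\theta)|\ge\omega^4|\theta-\theta_0|.
\end{equation}
In particular, $|\z|\ge\omega^5$ for the sources outside packet $0$.

Set $w=\omega^{10}$ if $|\z(\theta_0')|\le\omega^{50}$, and $w=\omega^{100}$ otherwise. Regroup the sources of $J_3$ into packets at level $w^3$, keeping the index $0$ for the packet of $\theta_0$. This only breaks some pairs, and multiplies sizes by at most $2w^{-3}$, so \eqref{growth} and \eqref{cut} remain valid. In the first case packet $0$ is unchanged. In the second it becomes the single source $\theta_0$. In both cases, with the new packets,
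\[
s_0\ge\tfrac13,\qquad|\z(\theta'_0)|\le w^5,\qquad|\z|\ge\tfrac12\sqrt w\ \text{ on all other segments.}
\]

Choose cuts with $\pm(t^*_\pm-\bar t)\in[w^2,2w^2]$ and gap $\gamma=w^2/R^2$. Let $J_4\ni0$ be the set of packets between them. By \eqref{few}, the loss in \eqref{cut} is $e^{c\lambda N_3}=e^{o(R^2)}$. Since $|t^*_\pm|\xi_0^2\le c$, it follows that $e^{\bar t\xi^2}F_{J_4,\beta}(\xi)$ is negligible for $1/w\le\xi\le2/w$. Thus, for each $\phi$ in a fixed finite subset of $C_c^\infty(1,2)$, the sum
\begin{equation}\label{test}
\sum_{j\in J_4}\int p_\beta(\theta)\Psi(\z(\theta))\,d\sigma_j(\theta),\qquad\text{where}\quad
\Psi(\z)=\int\phi(x)\,e^{-ixz_1/w-x^2z_2/w^2}dx,
\end{equation}
is negligible.

For $j\ne0$ we have $|z_2|\le2w^2$, and hence $|z_1|\ge\sqrt w/3$. Repeated integration by parts gives $|\Psi|+|\nabla\Psi|\le cw^{10}$. Also $t=O(\omega)$ there, so \eqref{key} bounds the new sizes by $cw^{-3}$. These packets contribute at most $w\le\omega^{10}$ to \eqref{test}.

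For packet $0$, put $b=ap_\beta(\theta_0)$, $b'=a'p_\beta(\theta_0')$ and $(z_1,z_2)=\z(\theta_0')$. On $I_0$ the function $p_\beta$ lies between two positive constants and has gradient at most $\lambda^c$. Therefore $|b+b'|+|b'||\theta_0-\theta_0'|\ge\lambda^{-c}$. Choose $\phi$ with
\[
\int\phi=\sgn(b+b'),\qquad-i\int x\phi=\sgn(b'z_1),\qquad-\int x^2\phi=\sgn(b'z_2).
\]
Finitely many functions $\phi$ cover all possibilities. With $X=|z_1|/w+|z_2|/w^2\le2w^3$, the contribution of packet $0$ is
\[
|b+b'|+|b'|\bigl(X+O(X^2)\bigr).
\]
By \eqref{apart}, its modulus is at least $\lambda^{-c}\omega^4$. The sum \eqref{test} therefore has modulus at least $\omega^5=e^{-o(R^2)}$, although it is negligible. This contradiction proves the proposition in case (a). \qed

\subsection{Proof of Proposition~\ref{sizeprop} for round sources}

Here we can average over directions, and no sign counting is needed. Write $A=\alpha I$ and $T=1/(4\alpha)$. Let $\Lambda=C\eta^{-2q/(q-1)}$, with $C$ large, and form packets at level $\eta/4$. Replace each coefficient $a$ by
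\[
b=a\,(4\pi T)^{q/2}e^{\Lambda^2/T},
\]
and reorder each packet so that $|b|\ge|b'|$. Put
\[
\tilde s_j=|b+b'|+|b'|\min(1,\Lambda|\theta_j-\theta'_j|).
\]
The factor $a/b$ is a bounded function of $\theta$ with bounded gradient, so $s_j\le c\tilde s_j$. Normalize so that $\max_j\tilde s_j=\tilde s_0=1$ and $\theta_0=(\mathbf 0,\alpha_0I)$. It suffices to prove $\|G_\sigma\|_\infty\ge e^{-c\Lambda^2}$.

Let $r=4\Lambda\alpha_0$ and $v=4\Lambda(\alpha_0-\alpha)$. For $|z|<1$ and $\n\in S^{q-1}$,
\begin{equation}\label{shell}
e^{2\Lambda(r+z)}\widehat{G_\sigma}\bigl((r+z)\n\bigr)=\sum b\,\varphi_\theta(z,\n),\qquad
\varphi_\theta(z,\n)=e^{-T(z+v)^2-i(r+z)\n\cdot\y},
\end{equation}
where the sum runs over all sources. For $\phi$ in a fixed bounded subset of $C_c^\infty((-1,1)\times S^{q-1})$, put $\Psi(\theta)=\iint\phi\,\varphi_\theta\,dz\,d\n$. Apply \eqref{sphere} in $\n$, and for $|\y|\ge1$ also integrate by parts in $z$. This gives
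\begin{equation}\label{decay}
|\Psi|+\Lambda^{-1}|\nabla\Psi|\le ce^{-c_1v^2}(1+\Lambda|\y|)^{-(q-1)/2}(1+|\y|)^{-q-1}.
\end{equation}

We first bound the contribution to $\sum b\Psi(\theta)$ of the packets $j\ne0$. Use the gradient bound when $\Lambda|\theta_j-\theta_j'|\le1$, and use $|b|,|b'|\le1$ otherwise. The total is at most a constant times the sum of the right side of \eqref{decay} over the sources of these packets, with a smaller $c_1$. These sources are at distance at least $\eta/4$ from $\theta_0$. Those with $|\alpha-\alpha_0|\le\eta/(8\sqrt q)$ have $|\y|\ge\eta/8$, and a bounded number of their centers lie in any cube of side $\eta$. The total is therefore at most
\begin{equation}\label{others}
c\eta^{-q}\Lambda^{-(q-1)/2}+c\eta^{-q-1}e^{-c_1\Lambda^2\eta^2},
\end{equation}
which tends to $0$ as $C\to\infty$, uniformly in $\eta$.

Next we choose $\phi$ so that packet $0$ contributes at least a positive constant. Fix a nonnegative $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$. For $\phi=\chi(z)$ we have $\Psi(\theta_0)\ge c$. By \eqref{decay}, there is $c_2\ge1$ such that $|\Psi(\theta)|\le\Psi(\theta_0)/2$ whenever $\Lambda|\theta-\theta_0|\ge c_2$. Since $|b|\ge\max(|b'|,1/3)$, this choice works if $b'=0$ or $\Lambda|\theta'_0-\theta_0|\ge c_2$.

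Otherwise, put $h=b\varphi_{\theta_0}+b'\varphi_{\theta_0'}$. Its derivatives of each order in $(z,\n)$ are uniformly bounded. Take $z=0$ and $\n$ orthogonal to the center of $\theta_0'$. At this point, direct calculation gives
\[
|\nabla(h/\varphi_{\theta_0})|\ge c|b'|\Lambda|\theta_0'-\theta_0|,\qquad
|b+b'|\le|h/\varphi_{\theta_0}|+c|b'|\Lambda|\theta_0'-\theta_0|.
\]
Hence $|h|+|\nabla h|\ge c$ there, and so $\iint\chi|h|^2\ge c$. The choice $\phi=\chi\bar h$ works.

For large $C$, \eqref{others} now gives $|\sum b\Psi(\theta)|\ge c$. By \eqref{shell}, this sum is the integral of $\widehat{G_\sigma}$ against a smooth function supported in the shell $\bigl||\boldsymbol\xi|-r\bigr|\le1$. The derivatives of that function up to order $q+1$ are at most $e^{c\Lambda^2}$, so its Fourier transform has $L^1$ norm at most $e^{c\Lambda^2}$. Thus $\|G_\sigma\|_\infty\ge e^{-c\Lambda^2}$. \qed

\subsection{The remaining theorems}

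\begin{proof}[Proof of Theorem~\ref{lowertheo}]
For $R\ge1$, take an $\eta$-separated set of $N\asymp R^q\eta^{-d}$ admissible parameters with $|\y|\le R$. By counting dimensions, it carries a real measure $\sigma$, with largest coefficient of modulus $1$, such that $G_\sigma$ vanishes at the origin to order $k\ge cR\eta^{-d/q}$. On $\mathbb C^q$ we have $|G_\sigma(\z)|\le Ne^{\kappa|\z|^2}$. The Schwarz lemma on complex lines gives
\[
|G_\sigma(\x)|\le2^{-k}Ne^{16\kappa R^2}\qquad(|\x|\le2R).
\]
For real $\x$ with $|\x|\ge2R$ we have $|G_\sigma(\x)|\le Ne^{-R^2/\kappa}$. Taking $R=c_1\eta^{-d/q}$ with $c_1$ small yields $\|G_\sigma\|_\infty\le\exp(-c\eta^{-2d/q})$.

Let $\tau'$ have intensity $2$ at each of the $N$ parameters, and put $\tau=\tau'+\sigma$. Both are positive and belong to $\mathcal S(\eta,1)$. For every renumbering, the left side of \eqref{mainest} is at least $\eta$ for some $\ell$. Hence $K\ge\eta\exp(c\eta^{-2d/q})$, which gives both bounds.
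\end{proof}

\begin{proof}[Proof of Theorem~\ref{disctheo}]
Normalize so that $\|G_\sigma\|_\infty=1$, and put $M=\log K$. Proposition~\ref{sizeprop} and \eqref{packet} give, for real $\x,\z$,
\[
|G_\sigma(\x+i\z)|\le\exp\bigl(cM+c|\z|^2-c_1\operatorname{dist}(\x,\Omega)^2\bigr).
\]
So $|G_\sigma|$ attains its maximum on $\RR^q$ within distance $c\sqrt M$ of $\Omega$. The three lines theorem, on strips of width $\sqrt M$, gives $|G_\sigma(\x+i\z)|\le e^{c\sqrt M|\z|}$ for $|\z|\le\sqrt M$. Cauchy's estimate on discs of radius $1/\sqrt M$ then gives $|\nabla G_\sigma|\le c\sqrt M$ on $\RR^q$. Therefore $|G_\sigma|\ge1/2$ at the point of $\mathcal C$ nearest to the maximum.
\end{proof}

\section{Applications}\label{applsect}

\subsection{Microscopy and astronomy}

Crowded images are often analyzed by fitting elliptical Gaussians, whose shapes are then read as depths of molecules or as ellipticities of galaxies. Theorems~\ref{maintheo}(a) and~\ref{disctheo} show that, within this model, the pixel spacing and the accuracy per pixel needed to trust such a fit depend only on $\eta$, $\mu$ and $\kappa$. Enlarging the field does not make the problem less stable. Our constants are far too large to serve as design rules.

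\subsection{Heat sources released at unknown times}

Suppose that point masses of heat are released in $\RR^q$, $q\ge2$, at unknown places and at unknown times in $[0,1]$. The temperature at time $2$ has the form \eqref{model} with round sources. If the release events are separated in space-time and their strengths are bounded below, Theorem~\ref{maintheo}(b) shows that this one snapshot determines their number, places, times and strengths. The stability is uniform in their number. The inverse heat problem discussed in \cite{CM} is the case of a single known release time.

\subsection{Learning Gaussian mixtures}

\begin{cor}
Consider a mixture of $L\ge2$ normal distributions $N(\y_\ell,\Sigma_\ell)$ with weights $w_\ell\in[1/(\kappa L),\kappa/L]$. Assume that $\kappa^{-1}I\le\Sigma_\ell\le\kappa I$ and that the pairs $(\y_\ell,\Sigma_\ell)$ are $\eta$-separated. Assume also that $q=2$, or that $q\ge2$ and all $\Sigma_\ell$ are multiples of $I$. For $0<\eps,\delta<1/2$, there is an estimator that uses
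\[
n=\bigl\lceil C(q,\kappa,\eta)\,L\eps^{-2}\log\bigl(L/(\eps\delta)\bigr)\bigr\rceil
\]
independent samples and, with probability at least $1-\delta$, finds all $\y_\ell$, $\Sigma_\ell$ and $Lw_\ell$ to within $\eps$, up to renumbering.
\end{cor}

\begin{proof}
In this proof constants may also depend on $\eta$. Let $f$ be the density of the mixture and $\varphi$ the standard normal density. Then $G=L\,f*\varphi$ is the image of a member of $\mathcal S(c\eta,c)$, with a larger $\kappa$, and $G\le c$. Estimate $G$ from the samples $X_i$ by $\widetilde G=(L/n)\sum_i\varphi(\cdot-X_i)$.

Let $\eps_1=c_1\eps/K$ with $c_1$ small. At each point, Bernstein's inequality bounds the probability that $|\widetilde G-G|>\eps_1$ by $2\exp(-cn\eps_1^2/L)$. With probability at least $1-\delta/2$, every sample is within $R=c_2\sqrt{\log(n/\delta)}$ of a center, where $c_2$ is large. In that event, both functions are at most $\eps_1$ outside the $2R$-neighborhood of the centers. Both are $L$-Lipschitz, and this neighborhood has an $(\eps_1/L)$-net of at most $cL(RL/\eps_1)^q$ points. A union bound gives $\|\widetilde G-G\|_\infty\le3\eps_1$ with probability at least $1-\delta$.

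Output any admissible mixture whose function $G'$ satisfies $\|\widetilde G-G'\|_\infty\le3\eps_1$. Then $\|G-G'\|_\infty\le6\eps_1$, and Theorem~\ref{maintheo} gives the claim.
\end{proof}

The order $L\log L$ cannot be improved: with equal weights and $o(L\log L)$ samples, it is likely that some component is never observed.

\end{document}
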